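# Establishing mechanistic gene (G)-environment (E) interaction from cases alone under G-E independence: a sharp bound on canonical correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive G×E interaction is usually tested in order to learn whether two exposures take part in a common disease mechanism. Without monotonicity, however, additive interaction can occur when there is no such mechanism. We show that, for independent and unconfounded exposures, the mechanistic hypothesis itself can be tested from cases alone. If no individual has a mechanistic interaction, then the canonical correlations $\rho_1\ge\rho_2\ge\cdots$ between G and E among cases satisfy

$$\rho_1+2(\rho_2+\rho_3+\cdots)\le 1 .$$

This holds for exposures of any type and dimension, at any disease prevalence, with no outcome model, exposure model or assumption on the direction of effects. It is sharp: every pair $(\rho_1,\sum_{j\ge2}\rho_j)$ that it permits is a limit of attainable pairs. For finite tables with positive entries we also prove a converse up to a universal constant. If the left side is at most $0.187$ under every reweighting of the two exposures, then the table can be generated without mechanistic interaction. The inequality gives tests based on bounded scores that are valid in finite samples. Finally, for $k\times k$ tables with cell probabilities $O(k^{-2})$, the minimax root mean square separation for testing the mechanistic null from $n$ cases is of order $(k/n)^{1/4}$ when $k\log^2k\le n\le ck^3$.

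## 1 Introduction

A main reason to study gene-environment interaction is to find out whether some people develop disease only through the joint action of a genetic and an environmental factor [1]. Tchetgen Tchetgen, Shi, Sofer and Wong [2] approach this question through additive interaction. They show that, under G-E independence, no additive interaction is equivalent to the vanishing, among cases, of the cross moments of exposure scores centered at their population means. Their test needs no outcome regression and allows continuous exposures with several components. It estimates the population means from controls, using a rare disease assumption, or from known sampling fractions.

Rejecting additivity does not by itself establish a mechanism. For binary exposures without monotonicity, VanderWeele and Robins [3] give the stronger condition that the risk under both exposures exceed the sum of the risks under each alone. Related conditions have been developed for three-level exposures [4], for several binary exposures [5], for collections of response patterns [6], and for dichotomized continuous exposures with monotone effects [7]. These conditions involve risks or risk ratios. Case-only data identify multiplicative interaction under G-E independence [8], but they do not identify main effects. The case-only conditions of VanderWeele, Hernández-Díaz and Hernán [9] accordingly rely on knowing the direction of the exposure effects. The obstacle is Berkson's bias [10]: two separate causes of disease become associated among cases, and the association can be arbitrarily strong.

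In this paper we show that, for independent and unconfounded exposures, Berkson's bias obeys a universal constraint. It can create one strong canonical correlation or many weak ones, but a weighted sum of them cannot exceed one. A violation establishes mechanistic interaction without controls and without monotonicity. It can occur even when all relative risks are arbitrarily close to one. For positive finite tables, we show that the reweighted forms of the inequality describe, up to a constant factor, when cases alone can establish a mechanism. We then give tests, and we determine the order of the number of cases needed for tables with many levels and bounded density.

Several tools come from other fields. Robins, VanderWeele and Gill [11] connected causal interaction with Bell inequalities, and our use of Grothendieck's inequality parallels Tsirelson's use of it in that setting [12]. The duality between weighted trace norms and vector factorizations is standard [13,14]. The rate $(k/n)^{1/4}$ is known as an estimation rate in max-norm matrix completion [15]. To our knowledge, the case-only inequality, its converse and the testing rate are new. Proofs are in the Appendix.

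## 2 Implications of no mechanistic interaction among cases

Let $G$ and $E$ be exposures with values in arbitrary measurable spaces. Let $\Omega$ collect all other determinants of the binary disease outcome, so that $D=d(G,E,\Omega)$. Write $\mu(g,e)=\Pr(D=1\mid G=g,E=e)$ and $\pi=\Pr(D=1)>0$. We make two assumptions.

**Assumption 1 (independence).** $G$ and $E$ are independent in the population.

**Assumption 2 (no confounding).** $\Omega$ is independent of $(G,E)$.

The null hypothesis of no mechanistic interaction is

$$H_0:\quad d(g,e,\omega)=\max\{A(g,\omega),B(e,\omega)\}\tag{1}$$

for some measurable binary functions $A$ and $B$. Disease thus arises through a pathway that does not involve $E$, or through one that does not involve $G$. The two pathways may depend on each other arbitrarily through $\Omega$, and neither need be monotone.

For categorical exposures, (1) says that each individual's disease-free exposure combinations form a product set. It therefore fails exactly when some individual has

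$$d(g,e,\omega)=1,\qquad d(g,e',\omega)=d(g',e,\omega)=0$$

for some $g,g',e,e'$. This is sufficient cause interaction in the sense of [3].

Let $P$ be the law of $(G,E)$ given $D=1$. We call $P$ *compatible* if it is the case law of some population satisfying Assumptions 1 and 2 and $H_0$. For finitely many levels, let $\mathcal C$ be the closed convex cone generated by the finitely many tables $\max\{A(g),B(e)\}$ with $A$ and $B$ binary. It contains every nonnegative function of one exposure. A probability table is compatible exactly when

$$P(g,e)=f(g)\,h(e)\,r(g,e),\qquad f,h\ge0,\quad r\in\mathcal C.\tag{2}$$

After normalization, $f$ and $h$ are the population distributions of the exposures, and the weights in $r$ are the frequencies of the response types.

### 2.1 Binary exposures

Suppose that half of the susceptible individuals have $D=\max(1-G,E)$ and the other half have $D=\max(G,1-E)$. Then $H_0$ holds, yet the relative excess risk due to interaction (RERI) is $1$ and the case-only odds ratio is $4$. In fact, a binary exposure leaves nothing to test among cases.

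**Result 1.** *If $G$ is binary and $E$ has finitely many levels, every table $P$ with positive entries is compatible.*

To see this, choose $t$ so that $tP(1,e)/P(0,e)>1$ for all $e$, and write this ratio as $\{1+b(e)\}/b(e)$. Then (2) holds with $r(g,e)=g+b(e)$, $f=(1,1/t)$ and $h(e)=P(0,e)/b(e)$.

### 2.2 More general exposures

The situation changes once both exposures have at least three levels. Let $\rho_1\ge\rho_2\ge\cdots$ be the canonical correlations of $G$ and $E$ under $P$ [16]. That is, $\rho_j$ is the supremum of the $j$th singular value of $\operatorname{Cov}_P\{\phi(G),\psi(E)\}$ over all finite vectors of scores $\phi,\psi$ whose covariance matrices are at most the identity.

For a finite table with margins $p$ and $q$, the matrix

$$\widetilde P(g,e)=P(g,e)/\sqrt{p(g)q(e)}$$

has singular values $1,\rho_1,\rho_2,\dots$. In general, $\rho_j$ is the supremum of its values over finite groupings of the exposures. Define

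$$\Lambda(P)=\rho_1+2\sum_{j\ge2}\rho_j .$$

**Theorem 1.** *Under Assumptions 1 and 2, $H_0$ implies $\Lambda(P)\le1$. Moreover, as $P$ ranges over compatible finite tables, the closure of the set of pairs $(\rho_1,\sum_{j\ge2}\rho_j)$ is the whole triangle*

$$\{(x,y):x\ge0,\ y\ge0,\ x+2y\le1\}.$$

Theorem 1 involves neither the prevalence nor the population distribution of either exposure. Like the statistics of [2], it is based on cross moments of exposure scores among cases, but here the scores are centered and standardized among the cases themselves.

For a three-level genotype the inequality reads $\rho_1+2\rho_2\le1$. For example, the $3\times3$ table with diagonal entries $3/15$ and other entries $1/15$ has $\rho_1=\rho_2=2/5$, so it cannot arise under $H_0$.

The reason for the bound is geometric. Under $H_0$ the risk is an additive function minus an inner product, which measures the overlap of the two pathways. After its rows and columns are rescaled, such a table has the form $1-\langle u_g,v_e\rangle$ with vectors in a unit ball. The unknown exposure distributions only rescale rows and columns again, so the following lemma applies.

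**Lemma 1.** *If a finite probability table has the form $P(g,e)=f(g)h(e)(1-\langle u_g,v_e\rangle)$, where $f,h\ge0$ and the Euclidean vectors satisfy $|u_g|,|v_e|\le1$, then $\sum_j\rho_j\le1$.*

The factor two in Theorem 1 arises because the unit ball has room for a second copy of the overlap term.

### 2.3 Adjusting for covariates

If the assumptions hold given measured covariates $X$, Theorem 1 applies within each level of $X$. A version also survives when $X$ is unmeasured, as with hidden population stratification, provided the number of strata is bounded.

**Corollary 1.** *Let $X$ take $L$ values. Suppose that Assumptions 1 and 2 and $H_0$ hold given $X$ for a pair $(G^\dagger,E^\dagger)$. Let the recorded $G$ be a function of $(G^\dagger,X)$ and the recorded $E$ a function of $(E^\dagger,X)$. Then the canonical correlations of the recorded exposures among all cases satisfy*

$$\sum_{j=L}^{2L-1}\rho_j+2\sum_{j\ge2L}\rho_j\le L .$$

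Taking $L=1$ and including error terms in $G^\dagger$ and $E^\dagger$ shows that Theorem 1 is unaffected by independent nondifferential measurement errors.

### 2.4 Failure of RERI-based conditions with many weak interactions

Because $\Lambda$ adds up correlations and not their squares, weak interactions accumulate quickly. Let $G$ and $E$ each consist of ten independent fair signs, with risk proportional to $\prod_j(1+\tau G_jE_j)$. The canonical correlations are $\tau^{|J|}$ for the nonempty subsets $J$ of $\{1,\dots,10\}$. If each pair has a case-only odds ratio of $1.2$, then $\tau\approx0.0455$ and

$$\Lambda=2\{(1+\tau)^{10}-1\}-\tau\approx1.08 .$$

Ten such pairs therefore rule out $H_0$.

All relative risks can even be close to one. Let $k$ be an odd prime, let $\chi$ be the Legendre symbol, and let the exposures be uniform on the integers modulo $k$. Set

$$\mu(g,e)=\pi\{1+\epsilon\chi(g-e)\},\qquad 0<\epsilon<1/3,\quad \pi\le 1/2.$$

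The matrix $H=(\chi(g-e))$ has zero row and column sums and satisfies $HH^\top=kI-\mathbf 1\mathbf 1^\top$. Hence $k-1$ canonical correlations equal $\epsilon/\sqrt k$, and $\Lambda=(2k-3)\epsilon/\sqrt k$ exceeds one for large $k$. Yet the condition $\mu(g,e)>\mu(g,e')+\mu(g',e)$ of [3] holds for no choice or grouping of levels, even if the risks are known exactly.

## 3 A converse up to a universal constant

By (2), compatibility is preserved when rows and columns are reweighted. For a finite table, let $\Lambda^*(P)$ be the supremum of $\Lambda$ over the probability tables proportional to $\alpha(g)P(g,e)\beta(e)$, with $\alpha,\beta>0$.

Let $K_G$ be the real Grothendieck constant. We use the following form of Grothendieck's theorem [17]: for finitely many vectors with $|u_g|,|v_e|\le1$, there are jointly distributed random signs $\xi_g,\eta_e$ such that

$$\langle u_g,v_e\rangle=K_G\,\mathbb E(\xi_g\eta_e).\tag{3}$$

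Krivine [18] showed that $K_G<1.7823$.

**Theorem 2.** *Let $P$ be a finite table with positive entries. If $\Lambda^*(P)>1$, then $P$ is not compatible. If $\Lambda^*(P)\le1/(3K_G)$, and in particular if $\Lambda^*(P)\le0.187$, then $P$ is compatible.*

Neither threshold depends on the number of levels. Below the lower threshold, no analysis of cases alone can establish mechanistic interaction without further assumptions, whatever the sample size.

## 4 A class of test statistics

Suppose that $n\ge2$ cases are sampled independently from $P$. Choose scores $\phi(G),\psi(E)\in\mathbb R^m$ with $|\phi|^2,|\psi|^2\le b$. They may be specified in advance or learned from a separate sample. Let $\widehat\Sigma_{\phi\phi}$, $\widehat\Sigma_{\psi\psi}$ and $\widehat\Sigma_{\phi\psi}$ be the unbiased sample covariance matrices. For $0<\delta<1$ put

$$T_n=2\operatorname{tr}\widehat\Sigma_{\phi\psi}-\|\widehat\Sigma_{\phi\psi}\|_{\rm op}-\tfrac12\|\widehat\Sigma_{\phi\phi}\|_{\rm op}-\tfrac12\|\widehat\Sigma_{\psi\psi}\|_{\rm op},\qquad t_n=14b\sqrt{\frac{\log(1/\delta)}{2\lfloor n/2\rfloor}} .$$

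**Theorem 3.** *Let Assumptions 1 and 2 hold. Suppose that (1) holds for all backgrounds outside a measurable set $I$, and let $\theta=\Pr(\Omega\in I\mid D=1)$. Then*

$$\Pr\{\theta\ge(T_n-t_n)/(12b)\}\ge1-\delta .$$

*In particular, rejecting $H_0$ when $T_n>t_n$ has level $\delta$. Whenever $\Lambda(P)>1$, there are fixed bounded scores for which this test is consistent.*

The statistic thus also gives a lower confidence bound for the fraction of cases that occur in individuals with a mechanistic interaction. A poor choice of scores costs power but does not affect the level.

## 5 The number of cases needed

We now consider all alternatives to compatibility, including those that satisfy Theorem 1. Let both exposures have $k\ge2$ levels. Represent a table by its density $M=k^2P$, with norm $\|M\|_2^2=k^{-2}\sum_{g,e}M(g,e)^2$.

Fix $M_0\ge2$. Let $\mathcal P$ be the set of densities bounded by $M_0$, and let $\mathcal N$ be the set of its compatible members. Define $\epsilon^*(n,k)$ as the infimum of the $\epsilon$ for which some test based on $n$ cases distinguishes

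$$M\in\mathcal N\qquad\text{from}\qquad M\in\mathcal P,\quad \inf_{Q\in\mathcal N}\|M-Q\|_2\ge\epsilon,$$

with the two worst-case error probabilities summing to at most $1/4$.

**Theorem 4.** *There are constants $c,C>0$, depending only on $M_0$, such that*

$$\epsilon^*(n,k)\le C(k/n)^{1/4}\quad\text{for } n\ge k,$$

$$\epsilon^*(n,k)\ge c(k/n)^{1/4}\quad\text{for } k\log^2k\le n\le ck^3 .$$

In this range, the number of cases needed is of order $k/\epsilon^4$. For fixed $\epsilon$, order $k$ cases suffice, so a mechanism can be detected while almost all of the $k^2$ cells are empty. The upper bound rests on Theorem 1, which limits the complexity of the null class. The lower bound uses only populations with uniformly distributed exposures, so the difficulty does not come from the exposure distributions being unknown.

## 6 Conclusion

G-E independence is usually seen as a source of power. With exposures of more than two levels and no confounding, it also makes the hypothesis of no mechanistic interaction testable from cases alone, without monotonicity or a rare disease assumption.

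The approach has limitations. It depends on independence, apart from the relaxation in Corollary 1. Cases alone cannot reveal every mechanism: multiplicative risks, for instance, give $\Lambda=0$. The sharpness in Theorem 1 uses a growing number of levels, so stronger inequalities may hold for a fixed small table. Theorem 2 leaves values of $\Lambda^*$ between $1/(3K_G)$ and $1$ undecided. The critical value in Theorem 3 is conservative, and we do not claim that the test in Theorem 4 can be computed efficiently. We have not evaluated the tests by simulation or on data.

## Appendix

Write $\|\cdot\|_*$ for the sum of the singular values of a matrix. For weights $\alpha,\beta$, the matrix $\sqrt\alpha\,H\sqrt\beta$ has entries $\sqrt{\alpha_g}H(g,e)\sqrt{\beta_e}$. We use the fact that adding a matrix of rank $d$ to $H$ gives a matrix whose $(j+d)$th singular value is at most the $j$th singular value of $H$.

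### Proof of Lemma 1

Delete levels of probability zero. By continuity we may assume $|u_g|,|v_e|<1$. Normalize $f$ and $h$ to be probability vectors, and put

$$\bar u=\sum_g f(g)u_g,\qquad \bar v=\sum_e h(e)v_e,\qquad z=1-\langle\bar u,\bar v\rangle .$$

Then $P=fh(1-\langle u,v\rangle)/z$, with margins $p=f(1-\langle u,\bar v\rangle)/z$ and $q=h(1-\langle\bar u,v\rangle)/z$. Define

$$x_g=\frac{u_g}{1-\langle u_g,\bar v\rangle},\qquad y_e=\frac{v_e}{1-\langle\bar u,v_e\rangle}.$$

Substitution gives $P(g,e)/\{p(g)q(e)\}=w(x_g,y_e)$, where

$$w(x,y)=z\{(1+\langle x,\bar v\rangle)(1+\langle\bar u,y\rangle)-\langle x,y\rangle\}.$$

The points $x_g$ and $y_e$ lie in

$$\mathcal X=\{x:|x|\le1+\langle x,\bar v\rangle\},\qquad \mathcal Y=\{y:|y|\le1+\langle\bar u,y\rangle\}.$$

These are solid ellipsoids, because $|\bar u|,|\bar v|<1$. By Cauchy–Schwarz, $w\ge0$ on all of $\mathcal X\times\mathcal Y$.

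The means of $x_g$ under $p$ and of $y_e$ under $q$ are $\bar x=\bar u/z$ and $\bar y=\bar v/z$. Substitution shows that $w(\bar x,y)=w(x,\bar y)=1$ for all $x,y$. Apply affine changes of coordinates taking $\mathcal X$ and $\mathcal Y$ to unit balls, and keep the same notation. Since $w$ is affine in each argument,

$$w(x,y)=1+(x-\bar x)^\top K(y-\bar y)$$

for some matrix $K$. Now $\sum_g p(g)|x_g-\bar x|^2\le1-|\bar x|^2$, and likewise for $y$. Therefore

$$\sum_j\rho_j=\|\sqrt p\,(w-1)\sqrt q\|_*\le\|K\|_{\rm op}\sqrt{(1-|\bar x|^2)(1-|\bar y|^2)}.\tag{4}$$

Choose unit vectors $\xi,\eta$ with $\xi^\top K\eta=\|K\|_{\rm op}$. The chord of the unit ball through $\bar x$ in direction $\xi$ has endpoints $\bar x+s_+\xi$ and $\bar x-s_-\xi$, where $s_+s_-=1-|\bar x|^2$. Define $t_\pm$ in the same way from $\bar y$ and $\eta$. Nonnegativity of $w$ at the endpoints gives

$$\|K\|_{\rm op}\,s_+t_-\le1,\qquad \|K\|_{\rm op}\,s_-t_+\le1 .$$

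Multiplying these shows that the right side of (4) is at most one. $\square$

### Proof of Theorem 1

*The inequality.* It suffices to treat finite groupings of the exposures, with categories $g,e$ of positive probability among cases. Let $f,h$ be their population probabilities. Let $A_g$ be the conditional mean of $A(G,\Omega)$ given $\Omega$ and category $g$, and define $B_e$ likewise. These are $[0,1]$-valued elements of $L^2(\Omega)$. By Assumptions 1 and 2,

$$\mu(g,e)=a_g+b_e-c_{ge},\qquad a_g=\mathbb EA_g,\quad b_e=\mathbb EB_e,\quad c_{ge}=\langle A_g,B_e\rangle,$$

with $|A_g|^2\le a_g$ and $|B_e|^2\le b_e$.

Split each level in two by attaching signs $s,t\in\{-1,1\}$, and define

$$P'\{(g,s),(e,t)\}=\frac{f(g)h(e)}{4\pi}\{a_g+b_e-(1+st)c_{ge}\},$$

$$u_{g,s}=\frac{(a_g-1,\ \sqrt2A_g,\ \sqrt2\,sA_g)}{a_g+1},\qquad v_{e,t}=\frac{(b_e-1,\ \sqrt2B_e,\ \sqrt2\,tB_e)}{b_e+1}.$$

These vectors have length at most one, since $(a-1)^2+4a=(a+1)^2$. Also

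$$1-\langle u_{g,s},v_{e,t}\rangle=\frac{2\{a_g+b_e-(1+st)c_{ge}\}}{(a_g+1)(b_e+1)}.$$

Thus $P'$ is a probability table of the form in Lemma 1, and $\|\widetilde{P'}\|_*\le2$.

The margins of $P'$ are $p(g)/2$ and $q(e)/2$. Put

$$\widetilde C(g,e)=\frac{f(g)h(e)c_{ge}}{\pi\sqrt{p(g)q(e)}} .$$

The entries of $\widetilde{P'}$ are $(\widetilde P-st\,\widetilde C)/2$, so $\widetilde{P'}$ is orthogonally equivalent to the direct sum of $\widetilde P$ and $-\widetilde C$. Hence

$$1+\sum_{j\ge1}\rho_j+\|\widetilde C\|_*\le2 .$$

The matrix $\widetilde P+\widetilde C$ is a rescaling of $(a_g+b_e)$ and has rank at most two. So $\sum_{j\ge2}\rho_j\le\|\widetilde C\|_*$, and $\Lambda(P)\le1$ follows.

*Sharpness.* Give each exposure a level $0$ of probability $s$ and levels $1,\dots,k$ of probability $(1-s)/k$. For $t>0$ and $0\le\tau\le1$, take the risk proportional to

$$1-\tau+\frac\tau2\sum_{j=1}^k\max\{1(g=j),1(e=j)\}+\frac ts\{1(g=0)+1(e=0)\},$$

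which lies in $\mathcal C$. As $s\to0$, the case table becomes proportional to the table with entries

- $0$ at $(0,0)$;
- $t/k$ elsewhere in row $0$ and column $0$;
- $\{1-\tau1(g=e)/2\}/k^2$ for $g,e\ge1$.

Put $z=1-\tau/(2k)$. In this limit the indicator of level $0$ gives the canonical correlation $t/(t+z)$. The contrasts among the other levels give $\tau/\{2k(t+z)\}$, with multiplicity $k-1$. As $k\to\infty$,

$$\Big(\rho_1,\sum_{j\ge2}\rho_j\Big)\to\Big(\frac t{1+t},\ \frac{\tau}{2(1+t)}\Big).$$

These points are dense in the triangle. $\square$

### Proof of Corollary 1

Merge the within-stratum canonical correlations of $(G^\dagger,E^\dagger)$ into one sequence $\tau_1\ge\tau_2\ge\cdots$. The leading correlations of the strata sum to at most $\tau_1+\dots+\tau_L$. Summing Theorem 1 over strata therefore gives

$$\sum_{j\le L}\tau_j+2\sum_{j>L}\tau_j\le L .$$

Among cases, the conditional expectation operator between $(G^\dagger,X)$ and $(E^\dagger,X)$ is block diagonal. The canonical correlations of this pair thus consist of at most $L-1$ ones and the $\tau_j$. Passing to functions of the two variables cannot increase any canonical correlation, so $\rho_{L-1+j}\le\tau_j$. $\square$

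### Proof of Theorem 2

The first statement follows from (2) and Theorem 1. For the second we need a lemma.

**Lemma 2.** *If $\max_g|u_g|\max_e|v_e|\le\lambda$, then the table $3K_G\lambda-\langle u_g,v_e\rangle$ lies in $\mathcal C$.*

*Proof.* By (3), the table equals $K_G\lambda\,\mathbb E(3-\xi_g\eta_e)$. With $A=(1+\xi)/2$ and $B=(1+\eta)/2$,

$$3-\xi\eta=2\max(A,B)+2\max(1-A,1-B).\qquad\square$$

We now find a rescaling of $P$ to which Lemma 2 applies. Let $k$ bound both numbers of levels and fix $0<\delta<1/k$. Let $\Delta$ be the set of pairs $(\alpha,\beta)$ of probability vectors with all entries at least $\delta$.

Sinkhorn's theorem [19] states that a positive matrix has exactly one row and column rescaling with prescribed positive margins of equal total. So for each $(\alpha,\beta)\in\Delta$ there is a unique rescaling $M^{\alpha\beta}$ of $P$ whose $\alpha$-weighted column means and $\beta$-weighted row means all equal one.

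Rescaling preserves odds ratios. If $R$ is the largest odds ratio of $P$, averaging

$$R^{-1}M(g,e')M(g',e)\le M(g,e)M(g',e')\le R\,M(g,e')M(g',e)$$

over $g'\sim\alpha$ and $e'\sim\beta$ gives $1/R\le M^{\alpha\beta}\le R$. These bounds and uniqueness imply that $M^{\alpha\beta}$ is continuous in $(\alpha,\beta)$.

For any matrix $M$, define

$$N(\alpha,\beta;M)=\min\ \tfrac12\Big(\sum_g\alpha_g|u_g|^2+\sum_e\beta_e|v_e|^2\Big),\tag{5}$$

where the minimum is over representations $M(g,e)=a_g+b_e-\langle u_g,v_e\rangle$ with real $a_g,b_e$. Let $M^c$ be $M$ doubly centered with the weights $\alpha,\beta$. Every representation gives $M^c=-\langle u_g-\bar u,v_e-\bar v\rangle$, where bars denote weighted means. Its objective is therefore at least

$$\|\sqrt\alpha M^c\sqrt\beta\|_*+\tfrac12(|\bar u|^2+|\bar v|^2).$$

The singular value decomposition gives a representation whose objective equals the first term. Hence $N=\|\sqrt\alpha M^c\sqrt\beta\|_*$, and every minimizer has $\bar u=\bar v=0$. In particular $N$ is jointly continuous. By (5) it is concave in $(\alpha,\beta)$.

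Map each $(\alpha,\beta)$ to the set of maximizers of $N(\cdot,\cdot\,;M^{\alpha\beta})$ over $\Delta$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $(\alpha,\beta)$. Write $M=M^{\alpha\beta}$. Since $M^c=M-1$, the value $N(\alpha,\beta;M)$ is the sum of the canonical correlations of the table $\alpha_gM(g,e)\beta_e$. It is therefore at most $\Lambda^*=\Lambda^*(P)$.

The Gram matrices of the vectors in representations of $M$ form a closed convex set. The objective in (5) is linear in the Gram matrix and in the weights, and it is at least $\delta/2$ times the trace. By the minimax theorem, one representation has objective at most $N(\alpha,\beta;M)$ for all weights in $\Delta$ simultaneously. For this representation,

$$\max_g|u_g|\max_e|v_e|\le\tfrac12\big(\max_g|u_g|^2+\max_e|v_e|^2\big)\le\frac{\Lambda^*}{1-k\delta}.$$

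It is also a minimizer at $(\alpha,\beta)$, so $\bar u=\bar v=0$. Taking weighted row and column means of $M$ then gives $a_g+b_e=1$ for all $g,e$. By Lemma 2,

$$M-1+\frac{3K_G\Lambda^*}{1-k\delta}\in\mathcal C .$$

Let $\delta\to0$ along a sequence on which $M$ converges. The limit is positive and has the odds ratios of $P$, so it is a rescaling of $P$. Since $\mathcal C$ is closed and contains the nonnegative constants, the limit lies in $\mathcal C$ when $3K_G\Lambda^*\le1$. This gives (2). $\square$

### Proof of Theorem 3

Let $Q$ be a compatible law, with score covariance matrices $\Sigma_{\phi\phi},\Sigma_{\psi\psi},\Sigma_{\phi\psi}$. The $j$th singular value of $\Sigma_{\phi\psi}$ is at most $\rho_j(Q)(\|\Sigma_{\phi\phi}\|_{\rm op}\|\Sigma_{\psi\psi}\|_{\rm op})^{1/2}$. By Theorem 1,

$$2\operatorname{tr}\Sigma_{\phi\psi}-\|\Sigma_{\phi\psi}\|_{\rm op}\le\tfrac12\big(\|\Sigma_{\phi\phi}\|_{\rm op}+\|\Sigma_{\psi\psi}\|_{\rm op}\big).\tag{6}$$

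Let $u,v$ be leading unit singular vectors of $\Sigma_{\phi\psi}$, and let $u',v'$ be leading unit eigenvectors of $\Sigma_{\phi\phi}$ and $\Sigma_{\psi\psi}$. For two cases with score differences $\Delta\phi,\Delta\psi$, put

$$\kappa=\langle\Delta\phi,\Delta\psi\rangle-\tfrac12\langle u,\Delta\phi\rangle\langle v,\Delta\psi\rangle-\tfrac14\langle u',\Delta\phi\rangle^2-\tfrac14\langle v',\Delta\psi\rangle^2 .$$

Then $-8b\le\kappa\le6b$, and $T_n$ is at most the average of $\kappa$ over all pairs of cases. By (6), $\kappa$ has nonpositive mean under $Q\otimes Q$.

The claim is trivial if $\theta=1$, since $T_n\le6b$. Otherwise take $Q$ to be the case law in the subpopulation with $\Omega\notin I$, which is compatible. Since $P$ is a mixture giving weight $1-\theta$ to $Q$,

$$\mathbb E_{P\otimes P}\,\kappa\le6b\{1-(1-\theta)^2\}\le12b\theta .$$

Hoeffding's inequality [20] states that a U-statistic of order two, with kernel in an interval of length $\ell$, exceeds its mean by $t$ with probability at most $\exp(-2\lfloor n/2\rfloor t^2/\ell^2)$. Taking $\ell=14b$ proves the confidence bound.

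If $\Lambda(P)>1$, some finite grouping has $\Lambda>1$. Its standardized canonical variates are bounded. With these as scores, $T_n$ converges to that grouping's $\Lambda-1>0$, while $t_n\to0$. $\square$

### Proof of Theorem 4: upper bound

Let $Q\in\mathcal N$ and let $\alpha,\beta$ be positive probability vectors. The table proportional to $\alpha_gQ(g,e)\beta_e$ is compatible, so its normalized matrix has trace norm at most two by Theorem 1. That matrix is $\sqrt{\alpha/Q_1}\,Q\sqrt{\beta/Q_2}$, where $Q_1,Q_2\le M_0$ are the weighted row and column means of $Q$, and zero rows and columns are omitted. Hence $\|\sqrt\alpha\,Q\sqrt\beta\|_*\le2M_0$.

Apply the minimax step in the proof of Theorem 2, without the additive terms and with $\delta=1/(3k)$. It gives $Q(g,e)=\langle u_g,v_e\rangle$ with $\max|u_g|\max|v_e|\le3M_0$. By (3), $Q$ is $3M_0K_G$ times a mixture of sign tables $\xi_g\eta_e$. There are at most $4^k$ sign tables. So if $P_n$ is the empirical law of $n$ cases from any $P$, Hoeffding's maximal inequality gives

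$$\mathbb E\sup_{Q\in\mathcal N}|(P_n-P)Q|\le C\sqrt{k/n}.\tag{7}$$

Let $M=k^2P\in\mathcal P$, and let $\widehat V$ be $k^2$ times the fraction of pairs of cases that fall in the same cell. Then

$$\mathbb E\widehat V=\|M\|_2^2,\qquad \operatorname{Var}\widehat V\le\frac{4M_0^2}{n}+\frac{2M_0k^2}{n(n-1)}\le\frac{Ck}n$$

for $n\ge k$. Since $\|M-Q\|_2^2=\|M\|_2^2-2PQ+\|Q\|_2^2$, it follows from (7) that

$$\inf_{Q\in\mathcal N}\{\widehat V-2P_nQ+\|Q\|_2^2\}$$

estimates $\inf_{Q\in\mathcal N}\|M-Q\|_2^2$ with mean absolute error at most $C\sqrt{k/n}$. Reject when this estimate exceeds $\epsilon^2/2$. By Markov's inequality, both errors are at most $1/8$ once $\epsilon^2\ge16C\sqrt{k/n}$. $\square$

### Proof of Theorem 4: lower bound

We build two random tables from many rank-one terms. Skewed terms produce a compatible table, while symmetric terms produce one far from compatibility. We then compare the two by replacing one term at a time, as in Lindeberg's method.

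**Step 1: two distributions.** Put $\lambda=0.45$ and $\eta=1/250$. There are a number $s\in(0,1)$, a Bernoulli$(s)$ variable $A$ and a bounded variable $Z$ such that

$$\mathbb EZ=\mathbb EZ^3=0,\qquad \mathbb EZ^2=1,\qquad \mathbb E(Z-A/\sqrt s)^2\le\eta^2 .$$

Indeed, let $Z_0$ equal $s^{-1/2}$ when $A=1$, equal $-1/s$ on a disjoint event of probability $t$, and equal $0$ otherwise. As $s\to0$, uniformly over $0\le t\le2s^{5/2}$, its mean tends to zero, its variance tends to one, and $\mathbb E(Z_0-A/\sqrt s)^2\to0$. Its third central moment is $s^{-1/2}-t/s^3+o(1)$, which changes sign over this range of $t$. Take $s$ small, choose $t$ to make this moment vanish, and standardize.

Let $\widetilde Z$ be $Z$ multiplied by an independent fair sign.

**Step 2: two priors.** Fix a small $\delta\le0.01$, as required in Step 4. Put $m=\lceil C_1\sqrt{n/k}\rceil$ and

$$W(g,e)=1-\frac\lambda m\langle x_g,y_e\rangle,\qquad M=W/\operatorname{av}W,$$

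where $\operatorname{av}$ denotes the uniform average over levels. The entries of $x_g,y_e\in\mathbb R^m$ are independent copies of $Z$ under prior 0, and of $\widetilde Z$ under prior 1. Under prior 0, let $A_g,B_e\in\{0,1\}^m$ be the accompanying Bernoulli vectors, and put $x_g'=x_g-A_g/\sqrt s$ and $y_e'=y_e-B_e/\sqrt s$.

We choose $C_1$ large and then $c$ small. In the stated range of $n$, this makes $m\ge C_1\log k$, makes $m/k$ as small as we wish, and forces $k$ to be large. Under each prior, the applicable events below then hold together with probability at least $0.99$.

- **(a)** Under both priors, $\max|W-1|\le\delta$.
- **(b)** Under prior 0, $|A_g|^2,|B_e|^2\le(1+\delta)sm$ and $|x_g'|,|y_e'|\le2\eta\sqrt m$ for all $g,e$.
- **(c)** Under prior 1, $|\operatorname{av}x_g|\le\delta$, and $|\operatorname{av}\langle w,x_g\rangle_+^2-\tfrac12|\le\delta$ for every unit vector $w$. The same holds for the $y_e$.

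Events (a) and (b) follow from Hoeffding's inequality and a union bound. The first part of (c) follows from $\mathbb E|\operatorname{av}x_g|^2=m/k$.

For the second part of (c), fix $w$. The variable $\langle w,x_g\rangle$ is symmetric, has variance one, and is sub-Gaussian with a fixed constant. By Bernstein's inequality, a deviation of $\delta/2$ has probability exponentially small in $k$. Take a union bound over a fine net of the sphere, which has $e^{O(m)}$ points. The bound extends from the net to the sphere because $w\mapsto(\operatorname{av}\langle w,x_g\rangle_+^2)^{1/2}$ is subadditive and positively homogeneous.

On (a), $M\in\mathcal P$.

**Step 3: prior 0 gives a compatible table.** Since $-AB=\max(A,B)-A-B$ for binary variables,

$$\begin{aligned}W={}&\frac\lambda{sm}\sum_{l=1}^m\max(A_{gl},B_{el})+\lambda\Big(1+\delta-\frac{|A_g|^2}{sm}\Big)+\lambda\Big(1+\delta-\frac{|B_e|^2}{sm}\Big)\\&+\Big\{1-2\lambda(1+\delta)-\frac\lambda m\langle x_g',y_e\rangle-\frac\lambda m\langle A_g/\sqrt s,y_e'\rangle\Big\}.\end{aligned}$$

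On (b), the three terms on the first line lie in $\mathcal C$. Also $|y_e|$ and $|A_g|/\sqrt s$ are at most $2\sqrt m$. So each scaled inner product in the braces satisfies the hypothesis of Lemma 2 with bound $4\lambda\eta$. Because

$$24K_G\lambda\eta<0.08<1-2\lambda(1+\delta),$$

the term in braces lies in $\mathcal C$ too. Hence $M\in\mathcal N$ on (a) and (b).

**Step 4: prior 1 gives a table far from compatibility.** Work on (a) and (c). Suppose that $Q\in\mathcal N$ and $\|Q-M\|_2\le\delta/\sqrt m$. Then $\|Q-1\|_2\le4\delta$. In this step, $O(\delta)$ has absolute constants.

By (2), $Q=fh\sum_iw_i\max(A_i,B_i)$ for nonnegative weights $w_i$ and binary functions $A_i(g),B_i(e)$. Put

$$a=\sum_iw_iA_i,\quad b=\sum_iw_iB_i,\quad F_i=fA_i,\quad H_i=hB_i,\quad \Gamma=\sum_iw_iF_iH_i .$$

Then $Q+\Gamma=fh(a+b)$ has rank at most two, and $0\le\Gamma\le Q$. Define

$$\ell=\sum_iw_i\,|\operatorname{av}(F_ix)|\,|\operatorname{av}(H_iy)|,\qquad \gamma=\operatorname{av}\Gamma,\qquad S^2=\operatorname{av}(f^2a)\operatorname{av}(h^2b).$$

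We first bound $\ell$ from above. Since $F_i\ge0$, event (c) gives $|\operatorname{av}(F_ix)|^2\le(\tfrac12+\delta)\operatorname{av}F_i^2$.

Applying (c) to $w$ and $-w$ shows that $\Sigma_x=\operatorname{av}(x_gx_g^\top)$ has eigenvalues in $[1-2\delta,1+2\delta]$. The second moment matrix of $(1,x_g)$ thus has norm at most $1+3\delta$, and

$$(\operatorname{av}F_i)^2+|\operatorname{av}(F_ix)|^2\le(1+3\delta)\operatorname{av}F_i^2 .$$

The same bounds hold for $H_i$ and $y$. Cauchy–Schwarz now gives

$$\ell\le(\tfrac12+\delta)S,\qquad \gamma+\ell\le(1+3\delta)S.\tag{8}$$

Since $4ab\le(a+b)^2$, we have $4S^2\le\operatorname{av}(Q+\Gamma)^2$. Hence $S\le\|Q\|_2\le1+4\delta$, and

$$4S^2\le\operatorname{av}(Q^2+3Q\Gamma)\le1+3\gamma+O(\delta).\tag{9}$$

Together, (8) and (9) give $4S^2-3S\le1-3\ell+O(\delta)$. If $\ell\ge0.4$, then $S\ge0.8-O(\delta)$. The left side is then at least $0.16-O(\delta)$, and the right side is at most $-0.2+O(\delta)$. So $\ell<0.4$ when $\delta$ is small.

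We next bound $\ell$ from below. For a table $H$, let $\mathcal L(H)=\operatorname{av}\{H(g,e)x_gy_e^\top\}$, an $m\times m$ matrix. Its Frobenius norm is at most $(1+2\delta)\|H\|_2$. Thus $\|\mathcal L(Q-M)\|_*\le2\delta$. By the triangle inequality, $\|\mathcal L(\Gamma)\|_*\le\ell$. Moreover,

$$\frac{\lambda}{m\operatorname{av}W}\Sigma_x\Sigma_y=\Big\{\frac{\mathcal L(1)}{\operatorname{av}W}-\mathcal L(Q+\Gamma)\Big\}+\mathcal L(\Gamma)+\mathcal L(Q-M).$$

The term in braces has rank at most three. Summing all but the three largest singular values of the left side gives

$$\frac{m-3}m\cdot\frac{\lambda(1-2\delta)^2}{1+\delta}\le\ell+2\delta<0.4+2\delta .$$

As $\lambda=0.45$, this is false for small $\delta$ and large $m$. Hence $M$ is at distance at least $\delta/\sqrt m$ from $\mathcal N$.

**Step 5: the priors cannot be distinguished.** Suppose that we observe independent Poisson cell counts with means $\nu\max\{W(g,e),0\}$, where $\nu=4n/k^2$. Change the $m$ rank-one terms of $W$ from prior 0 to prior 1, one at a time.

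At a given step, condition on the other terms, and let $V$ be $W$ with the current term removed. By Hoeffding's inequality, $\max|V-1|\le1/4$ except with probability $2k^2e^{-c'm}$, for a fixed $c'>0$. Work on this event. Write the current term as $-\sigma X_gY_e$, with $\sigma=\lambda/m$. Its entries are at most $1/4$ in absolute value for large $m$.

Let $L_{X,Y}$ be the likelihood ratio with respect to Poisson counts with means $\nu V$. Under that reference law,

$$\mathbb E(L_{X,Y}L_{X',Y'})=\exp\Big\{\nu\sigma^2\sum_{g,e}\frac{X_gX_g'Y_eY_e'}{V(g,e)}\Big\}.$$

Let $\bar L_0,\bar L_1$ be the averages of $L_{X,Y}$ under the two priors. Expanding the exponential and using $V\ge1/2$ gives

$$\mathbb E(\bar L_0-\bar L_1)^2\le\sum_{j\ge1}\frac{(2\nu\sigma^2)^j}{j!}\sum_{\substack{g_1,\dots,g_j\\e_1,\dots,e_j}}\Big\{(\mathbb E_0-\mathbb E_1)\prod_{i=1}^jX_{g_i}Y_{e_i}\Big\}^2.\tag{10}$$

The two expectations agree if every row and column index has even multiplicity. Otherwise the second is zero. The inner sum therefore equals $R_j^2-(R_j-O_j)^2$, where

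$$R_j=\sum_{g_1,\dots,g_j}\Big(\mathbb E_0\prod_iX_{g_i}\Big)^2=\mathbb E_0\Big(\sum_gX_gX_g'\Big)^j,$$

and $O_j$ is the part of this sum in which some index has odd multiplicity.

The moment bound for sums of bounded independent centered variables gives $R_j\le(Cjk)^{j/2}$, and $R_0=1$. Since $\mathbb EZ=\mathbb EZ^3=0$, any odd multiplicity in a nonzero term is at least five. Choosing such an index and its positions gives

$$O_j\le\sum_{\substack{5\le d\le j\\ d\text{ odd}}}k\binom jd\|Z\|_\infty^{2d}R_{j-d}\le(Cj)^{j/2}k^{(j-3)/2}.$$

If $j$ is odd, then $R_j=O_j$. If $j$ is even, then $j-d$ is odd, so $R_{j-d}=O_{j-d}$ and the bound improves to $O_j\le(Cj)^{j/2}k^{(j-6)/2}$. In both cases the inner sum in (10) is at most $(Cj)^jk^{j-3}$.

Using $j^j\le e^jj!$ and $\nu\sigma^2k\le C_1^{-2}$, we obtain, for large $C_1$,

$$\mathbb E(\bar L_0-\bar L_1)^2\le k^{-3}\sum_{j\ge1}(C\nu\sigma^2k)^j\le k^{-3}.$$

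Summing over the $m$ steps, the total variation distance between the two laws of the counts is at most

$$m\big(k^{-3/2}+2k^2e^{-c'm}\big).$$

This tends to zero as $k\to\infty$, because $C_1\log k\le m\le k$.

On (a), the total count is Poisson with mean at least $2n$, so it is at least $n$ with probability tending to one. Given the total, the observations in random order are independent draws with density $M$. A test for $n$ cases with total error at most $1/4$ at separation $\delta/\sqrt m$ would therefore, by Steps 3 and 4, distinguish the two laws with total error at most $0.27+o(1)$. This is impossible for large $k$. Hence

$$\epsilon^*(n,k)\ge\delta/\sqrt m\ge c\,(k/n)^{1/4}.\qquad\square$$
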